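# Nearest Neighbor Search Under Uncertainty in High Dimensions: The Optimal Trade-off Between Building and Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nearest Neighbor Search under Uncertainty (NNSU), points are accessible only through an oracle that returns noisy, unbiased estimates of distances. Existing guarantees grow exponentially with the dimension. This paper determines the worst-case oracle complexity of NNSU in high-dimensional Euclidean space up to logarithmic factors, with unknown coordinates and no assumption on the shape of the data.

Suppose that $n$ points lie in $\mathbb R^d$, and that answers may have relative error $\gamma$ and additive error $\epsilon$. An index built with $nB/(\gamma\epsilon)^2$ calls can answer queries with $Q/\epsilon^2$ calls, where $Q\ll n$, exactly when
$$B\gtrsim d^{3/2},\qquad Q\gtrsim d,\qquad BQ\gtrsim d^3 .$$
Learning the nearest neighbor graph takes $\tilde\Theta(n\min\{n,d^{3/2}\}/\epsilon^2)$ calls. The same rate holds for adaptive entrywise estimation of a rank-$d$ positive semidefinite matrix. The algorithms extend to $\ell_1$ and Hamming distances.

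## 1 Introduction

This paper asks how the cost of nearest neighbor search from noisy distances depends on dimension. Consider a catalog of items whose dissimilarities are rated by people. A standard model places the items at unknown positions in $\mathbb R^d$ and treats each rating as a noisy distance. When a new item arrives, we want its closest match in the catalog from few ratings. Genomic sequences raise the same problem for the Hamming distance, when distances are estimated from a few sampled sites.

Mason, Tripathy and Nowak (2021) formalized this task as NNSU. Their bounds are polynomial in the expansion constant of the data, which is exponential in $d$ for points spread over a sphere. They asked for methods with a milder dependence on it. We study the following version.

> **Euclidean NNSU.** A set $X$ of $n$ points lies in $\mathbb R^d$, with unknown coordinates. An oracle returns a noisy, unbiased estimate of the distance between any two points. Build an index with few oracle calls. Then, given a new point $q$, use few further calls to find $x\in X$ with $\|q-x\|\le(1+\gamma)\min_{y\in X}\|q-y\|+\epsilon$.

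Two guesses are natural. Each point has $d$ coordinates, which suggests a cost per point proportional to $d$. Locating a point accurately requires each coordinate to precision of order $1/\sqrt d$, which suggests $d^2$. We show that the threshold is $d^{3/2}$. Below it, no index improves substantially on a linear scan. Just above it, the query cost falls from $n$ to $d^{3/2}$ when $n$ is large, and further preprocessing lowers it to $d$.

### 1.1 Related Work

Mason et al. (2021) combine cover trees with bandit subroutines. They state a query bound of $O(c^{17}\kappa\log n\log(n/\delta))$, where $c$ is the expansion constant and $\kappa$ measures the effect of noise. For the nearest neighbor graph, Mason et al. (2019) use $\tilde O(n)$ samples on suitably clustered data and $\tilde O(n^2)$ in general, up to noise factors. If only the triangle inequality is assumed, exponential dependence on the doubling dimension is unavoidable even without noise (Krauthgamer and Lee, 2005). We avoid it because the query is also Euclidean.

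Locating points from distances to a few landmarks is classical (Faragó et al., 1993; de Silva and Tenenbaum, 2004). Its perturbation bounds depend on the conditioning of the landmarks (Arias-Castro et al., 2020). With known coordinates, squaring distances relates NNSU to best-arm identification in linear bandits (Soare et al., 2014). With unknown coordinates, it is related to adaptive matrix completion (Krishnamurthy and Singh, 2013; Bhargava et al., 2017). Sharp entrywise bounds for noisy completion, such as those of Chen et al. (2020), assume incoherence and a strong enough signal. Other noise models allow one observation per pair (Huang et al., 2026) or perturb visible coordinates (Kannan et al., 2026).

Several of our tools are borrowed. Landmarks are chosen by uniform sampling and ridge leverage scores, following Cohen et al. (2015) and Musco and Musco (2017). Scales are handled by the sparse covers of Awerbuch and Peleg (1990). A saving of $\sqrt d$ in estimating quadratic functionals is familiar in statistics (see Kong and Valiant, 2018). The main lower bound is inspired by the Forrelation problem (Aaronson and Ambainis, 2015; Raz and Tal, 2019), to which Bansal and Sinha (2021) applied Gaussian interpolation. The extension to $\ell_1$ uses low-rank approximation in the spirit of Alon and Pudlák (2003). To our knowledge, the trade-off and the exponent $3/2$ are new.

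### 1.2 Main Contributions

We give an index whose oracle complexity is polynomial in $d$ for every Euclidean dataset (Theorem 6). Its whole trade-off curve is optimal in $n,d,\gamma,\epsilon$ up to logarithms, once $d\ge C\log^2n$ (Theorem 8):

| Build budget $nB/(\gamma\epsilon)^2$ | Optimal calls per query |
|---|---|
| $B\ll d^{3/2}$ | $n/\epsilon^2$ |
| $d^{3/2}\ll B\le d^2$ | $\min\{n,\ d^3/B\}/\epsilon^2$ |
| $B\ge d^2$ | $\min\{n,\ d\}/\epsilon^2$ |

We also determine the complexity of the Euclidean nearest neighbor graph (Theorem 9) and of entrywise low-rank estimation (Corollary 10). Theorem 11 treats $\ell_1$.

### 1.3 Notation

A call on $(x,y)$ returns $\|x-y\|+\eta$. The noises are independent, centered and $1$-subGaussian. Lower bounds use standard Gaussian noise.

Fix $n\ge2$, $\gamma,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. For a query $q$, write $r=\min_{x\in X}\|q-x\|$. A point $x$ is *$(\gamma,\epsilon)$-nearest* if $\|q-x\|\le(1+\gamma)r+\epsilon$.

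The algorithm knows $d$ and a bound $D\ge\max\{\epsilon,\operatorname{diam}X\}$. Such a bound can be measured from the distances to any one point. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L=\log(ndD/(\gamma\epsilon\delta))$. *With high probability* means with failure probability at most $\delta/(nL)^{C}$, for any desired constant $C$. From here on, $c$ and $C$ denote absolute constants.

A pair $(B,Q)$ is *admissible for $k$* if $B\ge k^{3/2}$, $Q\ge k$ and $BQ\ge k^3$.

## 2 Landmarks and Covers for Nearest Neighbor Search

We first describe two ingredients that do not involve noise. All proofs are in Appendix A.

**Landmarks.** Let $S\subseteq X$ lie within distance $R$ of a point $o\in S$, and put $\phi(x)=(x-o)/R$. Fix $\mu\in(0,1]$ and landmarks $z_1,\dots,z_m\in S$. Let $Z$ have columns $\phi(z_i)$, and define
$$K=Z^\top Z,\qquad v_x=Z^\top\phi(x),\qquad M=(K+\mu I)^{-1},\qquad T=\mu(ZZ^\top+\mu I)^{-1}.$$
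The *residual* $\ell(x)=\langle\phi(x),T\phi(x)\rangle$ measures how poorly the landmarks represent $x$.

**Lemma 1.** *For all $x,y\in\mathbb R^d$:*

1. *$\langle\phi(x),\phi(y)\rangle-v_x^\top Mv_y=\langle\phi(x),T\phi(y)\rangle$, which is at most $\sqrt{\ell(x)\ell(y)}$ in absolute value.*
2. *$\mu\|Mv_x\|^2\le\ell(x)\le\|\phi(x)\|^2$.*
3. *Adding landmarks does not increase $\ell(x)$.*

We will ensure that $\ell\le2\mu$ on $S$. Inner products between data points are then predicted to within $O(\mu)$. Those involving an arbitrary query are predicted only to within $O(\sqrt\mu)$. This difference causes the factor $\gamma^{-2}$ in the build cost.

**Covers.** Put $H=8\log_2n+12$. An *$s$-cover* is a family of subsets of $X$, called clusters, with total size at most $2n$ and diameters at most $Hs$. Each $x\in X$ must have a *home* cluster containing all data points within distance $s$ of $x$.

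**Lemma 2** (Awerbuch and Peleg, 1990). *Suppose a graph on $X$ joins all pairs at distance at most $s$ and no pair at distance more than $2s$. Then an $s$-cover can be computed from the graph alone.*

## 3 The Landmark Cover Algorithm for NNSU

The index holds an $s$-cover for each scale $s=\epsilon,2\epsilon,4\epsilon,\dots,s_{\max}$, where $s_{\max}$ is the first such number that is at least $5D/\gamma$. Clusters at scale $s$ use $R=2Hs$.

### 3.1 Estimating Distances Within a Cluster

A *$\tau$-probe* is an unbiased estimate of $\langle\phi(x),\phi(y)\rangle$ whose error has fourth moment at most $\tau^4$. A *$\tau$-sketch* $\hat v_x$ consists of independent $\tau$-probes of the entries of $v_x$.

The algorithm measures a symmetric matrix $\hat K$ with $\|\hat K-K\|_{\rm op}\le\mu/20$ and sets $\hat M=(\hat K+\mu I)^{-1}$. It estimates $\langle\phi(x),\phi(y)\rangle$ by the median of $O(L)$ independent copies of
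$$\hat v_x^\top\hat M\hat v_y. \tag{1}$$
Squared distances follow from inner products. The sketches may be far too noisy to locate their points. Their errors are independent, however, and mostly cancel in (1).

### 3.2 Finding Nearest Neighbors

Let $\beta_s=s(\epsilon+\gamma s)/256$.

**Algorithm 1:** `Search`$(q)$

1. Set $\mathcal C=X$, and let $p$ be any data point.
2. For $s=s_{\max},s_{\max}/2,\dots,\epsilon$:
   - Estimate $\|q-p\|$ to within $s/20$ by averaging. If the estimate exceeds $0.45s$, exit the loop.
   - For every $x$ in the home of $p$ at scale $s$, estimate $\|q-x\|^2$ to within $\beta_s$, using Proposition 5(b).
   - Let $p$ minimize these estimates. Let $\mathcal C$ consist of the points whose estimates are within $2\beta_s$ of the minimum.
3. Return $\mathcal C$.

### 3.3 Building the Index

Random landmarks represent most points, but the nearest neighbor may be an exception. The next routine therefore tests every point. In Euclidean space it is run with $k=d$.

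**Algorithm 2:** `Find-Landmarks`$(S,\mu,k)$

1. Set $U=S$. Repeat $O(L)$ times, stopping if $U$ is empty:
   - Draw $m=32k$ landmarks independently and uniformly from $U$, and measure $\hat K$ for them.
   - Put $\tau^2=10^{-3}\mu^2/\sqrt m$. For $x\in U$, take a $\tau$-probe of $\|\phi(x)\|^2$ and subtract $\hat v_x^\top\hat M\hat v_x'$, where $\hat v_x,\hat v_x'$ are independent $\tau$-sketches. Let $\hat\ell(x)$ be the median of $O(L)$ repetitions.
   - Remove from $U$ all points with $\hat\ell(x)\le1.5\mu$.
2. Return all landmarks drawn.

**Algorithm 3:** `Build`$(X)$

1. Let the $s_{\max}$-cover be $\{X\}$.
2. For $s=s_{\max},s_{\max}/2,\dots,\epsilon$:
   - In each cluster, store the measurements of Proposition 5(b) needed for accuracy $\beta_s$.
   - In each cluster, estimate all squared distances to within $\epsilon s/8$, using Proposition 5(a).
   - If $s>\epsilon$, join two points whenever some estimate of their squared distance is at most $s^2/2$. Apply Lemma 2 to obtain the $(s/2)$-cover.

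## 4 Theoretical Guarantees

### 4.1 Accuracy Within a Cluster

Write $\kappa=1+(R\mu)^{-2}$. Say that $S$ has *width $k$* if every $\phi(x)$, $x\in S$, is within squared distance $\mu/32$ of a common subspace of dimension at most $k$. Every subset of $\mathbb R^d$ has width $d$. The more general notion is needed for $\ell_1$.

**Lemma 3.** *Let $x,y$ lie within distance $R$ of $o$.*

1. *For $\tau\le1$, a $\tau$-probe costs $O(1+(R\tau)^{-2})$ calls.*
2. *With $\tilde O(m^3\kappa)$ calls, one obtains $\|\hat K-K\|_{\rm op}\le\mu/20$ with high probability.*
3. *Fix such a $\hat K$, and let $\hat v_x,\hat v_y$ be independent sketches with parameters $\tau_x,\tau_y$. The mean of (1) is within $0.1\sqrt{\ell(x)\ell(y)}$ of $v_x^\top Mv_y$. Its variance is at most*
$$\frac{2\tau_x^2\,\ell(y)}{\mu}+\frac{2\tau_y^2\,\ell(x)}{\mu}+\frac{4m\,\tau_x^2\tau_y^2}{\mu^2}. \tag{2}$$

The last term of (2) is the source of the trade-off.

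**Lemma 4.** *If $S$ has width $k$, then `Find-Landmarks` uses $\tilde O((|S|k^{3/2}+k^3)\kappa)$ calls and returns $\tilde O(k)$ landmarks. With high probability, they satisfy $\ell(x)\le2\mu$ for all $x\in S$.*

**Proposition 5.** *Let $S$ have width $k$. The following estimates are valid with high probability.*

*(a) With $\tilde O(|S|\min\{|S|,k^{3/2}\}\kappa)$ calls, one can estimate all inner products within $\phi(S)$ to within $10\mu$.*

*(b) Let $(B,Q)$ be admissible for $k$. One can make $\tilde O(|S|B\kappa)$ calls in advance so that the following holds for each fixed $q$ within distance $R$ of $o$. With $\tilde O(Q(1+(R^2\mu)^{-1}))$ further calls, one can estimate $\|\phi(q)-\phi(x)\|^2$ to within $40\sqrt\mu$ for all $x\in S$.*

### 4.2 Query and Build Complexity

**Theorem 6.** *Let $X\subset\mathbb R^d$, and let $(B,Q)$ be admissible for $d$. Then `Build` and `Search` use*
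$$\tilde O\!\left(\frac{nB}{\gamma^2\epsilon^2}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac{Q}{\epsilon^2}\right)$$
*oracle calls, respectively. For each fixed $q$, with probability at least $1-\delta$, the returned set contains every nearest neighbor of $q$ and contains only $(\gamma,\epsilon)$-nearest points.*

The probability covers both building and searching. The index stores $\tilde O(nd)$ numbers.

Running successive elimination (Appendix B) on the returned set solves exact NNSU without knowledge of the gaps.

**Corollary 7.** *Suppose the nearest neighbor is unique, and put $\Delta_x=\|q-x\|-r$. It can be identified with probability at least $1-2\delta$ using*
$$\tilde O\Big(\frac Q{\epsilon^2}\Big)+O\Big(\sum_{x:\ 0<\Delta_x\le\epsilon+\gamma r}(1+\Delta_x^{-2})\log\frac{n(2+\Delta_x^{-1})}{\delta}\Big)$$
*calls at query time.*

### 4.3 Optimality

All three admissibility conditions are necessary, for arbitrary adaptive and randomized algorithms.

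**Theorem 8.** *Let $n\ge C$, $d\ge C\log^2n$ and $\gamma\le1/100$. Suppose an algorithm makes at most $nB/(\gamma\epsilon)^2$ calls before receiving the query and at most $Q/\epsilon^2$ afterward. Suppose it returns a $(\gamma,\epsilon)$-nearest point with probability at least $2/3$, for every $n$-point set $X\subset\mathbb R^d$ and every $q\in\mathbb R^d$. Then either $Q\ge cn$, or*
$$B\ge\frac{c\,d^{3/2}}{\log n},\qquad Q\ge c\,d,\qquad BQ\ge\frac{c\,d^3}{\log^2n}.$$

The hard datasets have diameter $O(\epsilon/\gamma)$. A linear scan needs no index and uses $\tilde O(n/\epsilon^2)$ calls. Theorems 6 and 8 therefore give the table in Section 1.2.

The idea behind Theorem 8 is as follows. One cheap way to test whether two points are close is to correlate their distances to common landmarks. This measures their inner product weighted by the covariance of the data. We arrange for the weighted inner product to vanish while the true one is large. The remaining evidence lies in pairs of distinct landmarks, and it is weaker by a factor of $\sqrt d$.

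### 4.4 Extension to the Nearest Neighbor Graph Problem

An *$\epsilon$-nearest neighbor graph* assigns to each $x\in X$ another point whose distance from $x$ is within $\epsilon$ of the smallest possible. It is the exact graph when all gaps exceed $\epsilon$.

**Theorem 9.** *For $X\subset\mathbb R^d$, such a graph can be learned with probability at least $1-\delta$ using $\tilde O(n\min\{n,d^{3/2}\}/\epsilon^2)$ calls. If $n\ge C$ and $d\ge C\log^2n$, success probability $2/3$ requires $c\,n\min\{n,d^{3/2}/\log n\}/\epsilon^2$ calls in the worst case.*

**Corollary 10.** *For $\epsilon\le1/100$, both bounds of Theorem 9 hold for the following problem. An $n\times n$ positive semidefinite matrix has rank at most $d$ and diagonal entries at most $1$. Estimate every entry to within $\epsilon$ from adaptively chosen noisy entries.*

### 4.5 Extension to $\ell_1$ and Hamming Distances

**Theorem 11.** *Suppose distances are measured in $\ell_1^d$.*

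1. *Theorem 6 holds whenever $(B,Q)$ is admissible for $d/\gamma^2$.*
2. *With $\tilde O(n(d/\gamma)^{3/2}/\epsilon^2)$ calls, one can find a $(\gamma,\epsilon)$-nearest other point for every $x\in X$, with probability at least $1-\delta$.*
3. *For $\gamma\le1/100$, the lower bound of Theorem 9 holds for the task in part 2.*

No such result holds for all norms. The $2^d$ vertices of a cube are equidistant in $\ell_\infty^d$, so searching among them takes $\Omega(2^d)$ calls.

## 5 Conclusion

For Euclidean and Hamming data, the oracle complexity of NNSU is polynomial in the dimension. In the high-dimensional Euclidean case, three inequalities describe all achievable pairs of build and query costs, up to logarithms.

The results have limits. They count oracle calls, and a query may still use $\tilde O(nd)$ arithmetic operations. Queries must be chosen independently of the noise in the index. The hidden factors include the logarithm of the diameter. For $\ell_1$, we have shown that the exponent $3/2$ is optimal for the graph problem, but not that the full search trade-off is tight. Other $\ell_p$ norms are not covered.

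## A Proofs

### A.1 Landmarks and covers

**Proof of Lemma 1.** We have $T=I-ZMZ^\top$ and $0\preceq T\preceq I$. Cauchy–Schwarz gives part 1, and $\ell(x)\le\|\phi(x)\|^2$ is immediate. On an eigenvector of $ZZ^\top$ with eigenvalue $\sigma$, the operator $\mu ZM^2Z^\top$ acts as
$$\frac{\mu\sigma}{(\sigma+\mu)^2}\le\frac{\mu}{\sigma+\mu}.$$
Thus $\mu ZM^2Z^\top\preceq T$, which completes part 2. Adding landmarks increases $ZZ^\top$ and hence decreases $T$. ∎

**Proof of Lemma 2.** Let $N[u]$ be the closed neighborhood of $u$. While some point $v$ has no home, do the following. Put $A_0=N[v]$. Let $A_{i+1}$ be the union of the sets $N[u]$ that meet $A_i$, over points $u$ without a home. Stop at the first $i$ with $|A_{i+1}|\le2|A_i|$. Make $A_{i+1}$ the home of all these points $u$, and call $A_i$ its kernel.

We have $i\le\log_2n$, so the cluster is within $2\log_2n+3$ edges of $v$. Its diameter is therefore at most $Hs$. Later kernels are unions of neighborhoods that miss $A_i$. The kernels are thus disjoint, and the clusters have total size at most $2n$. ∎

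### A.2 Accuracy within a cluster

We use a standard amplification step. Suppose that each of $O(L)$ independent estimates is within $t$ of a target with probability at least $3/4$. With high probability, more than half of them are. For scalars, the median is then within $t$. In any norm, an estimate that is within $2t$ of more than half of the estimates is within $3t$ of the target. In particular, by Chebyshev's inequality, a median is within two standard deviations of the mean with high probability.

**Proof of Lemma 3.** *Part 1.* Average $N$ calls and divide by $R$. This estimates $t=\|x-y\|/R\le2$ with an error of $L_4$ norm $O(1/(R\sqrt N))$. The product of two independent averages is unbiased for $t^2$. Its error is $t(e_1+e_2)+e_1e_2$, where $e_1,e_2$ are the errors of the averages. Apply this to the three terms on the right of
$$2\langle\phi(x),\phi(y)\rangle=\|\phi(x)\|^2+\|\phi(y)\|^2-\|\phi(x)-\phi(y)\|^2,$$
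with $N=\lceil C(R\tau)^{-2}\rceil$.

*Part 2.* Probe all $m^2$ entries independently with $\tau=c\mu/\sqrt m$. Each probe costs $O(m\kappa)$ calls. By Latała's theorem, the error has expected operator norm $O(\tau\sqrt m)$. For small $c$, that norm is at most $\mu/60$ with probability $3/4$. Symmetrize and amplify.

*Part 3.* Put $E=\hat K-K$. Then $\|\hat M\|_{\rm op}\le2/\mu$ and $\hat M-M=-\hat MEM$. By Lemma 1,
$$\|\hat Mv_x\|\le1.1\|Mv_x\|\le1.1\sqrt{\ell(x)/\mu}.$$
The mean of (1) is $v_x^\top\hat Mv_y$. It differs from $v_x^\top Mv_y$ by at most
$$\|\hat Mv_x\|\,\|E\|_{\rm op}\,\|Mv_y\|\le0.1\sqrt{\ell(x)\ell(y)}.$$
If $\xi_x,\xi_y$ are the errors of the sketches, the deviation of (1) from its mean is
$$\xi_x^\top\hat Mv_y+v_x^\top\hat M\xi_y+\xi_x^\top\hat M\xi_y.$$
These terms are uncorrelated. Their variances are at most $\tau_x^2\|\hat Mv_y\|^2$, $\tau_y^2\|\hat Mv_x\|^2$ and $\tau_x^2\tau_y^2\|\hat M\|_F^2$. Since $\|\hat M\|_F^2\le4m/\mu^2$, this gives (2). ∎

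**Proof of Lemma 4.** Each sketch costs $O(m^{3/2}\kappa)$ calls, so the cost bound follows from Lemma 3.

Consider one round, and let $\ell=\ell(x)$ refer to that round's landmarks. By Lemmas 1 and 3, each repetition of the test has mean in $[0.9\ell,1.1\ell]$ and variance at most
$$\tau^2+4\tau^2\ell/\mu+4m\tau^4/\mu^2\le(\ell+\mu)^2/400.$$
So $|\hat\ell(x)-\ell|\le0.2\ell+0.1\mu$ with high probability. On this event, every point with $\ell\le\mu$ is removed, and every removed point has $\ell\le2\mu$. By Lemma 1, the latter bound persists when all landmarks are pooled.

It remains to show that $U$ becomes empty. Draw one more uniform point $z_{m+1}\in U$. Put $G=\sum_{i\le m+1}\phi(z_i)\phi(z_i)^\top$ and $\theta=\ell(z_{m+1})/\mu$. The Sherman–Morrison formula gives
$$\phi(z_{m+1})^\top(G+\mu I)^{-1}\phi(z_{m+1})=\frac{\theta}{1+\theta}.$$
By the width assumption, the eigenvalues of $G$ after the largest $k$ sum to at most $(m+1)\mu/32$. Exchangeability then gives
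$$\mathbb E\,\frac\theta{1+\theta}=\frac{\mathbb E\operatorname{tr}\big(G(G+\mu I)^{-1}\big)}{m+1}\le\frac k{m+1}+\frac1{32}\le\frac1{16}.$$
Hence $\mathbb P(\theta>1)\le1/8$. As long as the tests succeed, each round reduces the expected size of $U$ by a factor of at least $8$. After $O(L)$ rounds, it is empty with high probability. ∎

**Proof of Proposition 5.** In both parts, first estimate each $\|\phi(x)\|^2$, $x\in S$, to within $\mu$. This costs $\tilde O(|S|\kappa)$.

*(a)* If $|S|\le k^{3/2}$, probe all pairs directly. Otherwise, run `Find-Landmarks` and measure $\hat K$ for the resulting $m=\tilde O(k)$ landmarks. This is within budget because $k^3\le|S|k^{3/2}$.

Take $O(L)$ sketches of each point with $\tau^2=\mu^2/\sqrt m$. The bias of (1) is at most $2.2\mu$, and its variance is at most $12\mu^2$. The median therefore has error at most $10\mu$.

*(b)* If $|S|\le Q$, probe each pair $(q,x)$ directly at query time, with $\tau=\sqrt\mu$. Otherwise, find landmarks and $\hat K$ as in (a). This is within budget because $k^{3/2}\le B$ and $k^3\le BQ\le B|S|$.

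Store $O(L)$ sketches of each $x\in S$, and take $O(L)$ sketches of $q$ when it arrives, with
$$\tau_x^2=\frac{\mu^2k}{B},\qquad\tau_q^2=\frac{\mu k^2}{mQ}.$$
Lemma 3 gives the claimed costs. We have $\ell(x)\le2\mu$, $\ell(q)\le1$ and $m,B,Q\ge k$. The bias of (1) is thus at most $1.1\sqrt{2\mu}$, and its variance is at most
$$2\mu+4\mu+4\mu\,\frac{k^3}{BQ}\le10\mu.$$
The median has error at most $10\sqrt\mu$. In either case, estimating $\|\phi(q)\|^2$ to within $\sqrt\mu$ completes the proof. ∎

### A.3 Query and build complexity

**Proof of Theorem 6.** Fix $q$. A union bound over scales and clusters shows that, with probability at least $1-\delta$, every estimate whose hypotheses are met has its stated accuracy. Assume this event.

*Covers.* Suppose the $s$-cover is valid. Any pair at distance at most $s/2$ shares a cluster. Squared distances are estimated to within $\epsilon s/8\le s^2/8$. So every such pair is joined, and every joined pair has distance at most $s$. By Lemma 2, the next cover is valid.

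*Cost.* The clusters at each scale have total size at most $2n$, and there are $O(L)$ scales.

Part (a) is used with $40\mu R^2=\epsilon s/8$. Then $R\mu=\tilde\Omega(\epsilon)$, and its total cost is $\tilde O(n\min\{n,d^{3/2}\}/\epsilon^2)$.

Part (b) is used with $40\sqrt\mu R^2=\beta_s$. Then
$$R^2\mu=\tilde\Omega\big((\epsilon+\gamma s)^2\big)=\tilde\Omega(\epsilon^2),\qquad R\mu=\tilde\Omega\big((\epsilon+\gamma s)^2/s\big)=\tilde\Omega(\gamma\epsilon).$$
These give the two stated costs. The direct estimates in `Search` add $\tilde O(\epsilon^{-2})$ calls.

*Correctness.* If the distance test passes at scale $s$, then $\|q-p\|\le s/2$. Every nearest neighbor is therefore within $s$ of $p$ and lies in its home. Also $q$ is within $R$ of that cluster's origin, so part (b) applies. After this iteration, $\mathcal C$ contains every nearest neighbor, and
$$\|q-p\|^2\le r^2+2\beta_s,\qquad\|q-x\|^2\le r^2+4\beta_s\quad(x\in\mathcal C).$$
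There are three ways to finish.

- *The first test fails.* Then $\|q-p\|>0.4s_{\max}\ge2D/\gamma$, so $r\ge D/\gamma$. Every data point is within $r+D\le(1+\gamma)r$ of $q$.
- *Scale $s$ is completed and the next test fails.* Then $\|q-p\|>s/5$. Since $2\beta_s\le s^2/64$, we get $r\ge s/7$. For $x\in\mathcal C$,
$$\|q-x\|-r\le\frac{2\beta_s}{r}\le\frac{14(\epsilon+7\gamma r)}{256}\le\epsilon+\gamma r.$$
- *Scale $\epsilon$ is completed.* Then $4\beta_\epsilon\le\epsilon^2$, so every $x\in\mathcal C$ is within $r+\epsilon$ of $q$. ∎

**Proof of the upper bounds in Theorem 9 and Corollary 10.** Run `Build` with $\gamma=1$, omitting part (b). For each $x$ and each scale, take as a candidate the other point of its home, if any, with the smallest estimated distance.

Let $r$ be the distance from $x$ to its nearest neighbor, and let $s$ be the smallest scale with $s\ge r$. Either $s=\epsilon$ or $s<2r$. The candidate $y$ at this scale satisfies
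$$\|x-y\|^2\le r^2+\epsilon s/4\le(r+\epsilon/2)^2.$$
Measure the distances to all $O(L)$ candidates to within $\epsilon/4$, and keep the best.

For Corollary 10, write the matrix as the Gram matrix of vectors $\phi(x)$ in the unit ball of $\mathbb R^d$. Averaging gives a $\tau$-probe with $O(\tau^{-2})$ samples. Apply Proposition 5(a) with $R=1$ and $\mu=\epsilon/10$. ∎

### A.4 Optimality

We first bound how well adaptive linear measurements can distinguish two Gaussian laws.

**Lemma 12.** *Let $\Gamma_0,\Gamma_1$ be covariance matrices, and put $\Lambda=\Gamma_1-\Gamma_0$. Let $\mathcal A$ be a finite set of vectors with costs $w(a)>0$ such that*
$$|a^\top\Lambda a'|\le\sqrt{w(a)w(a')}\qquad\text{for all }a,a'\in\mathcal A,\text{ including }a=a'.$$
*An algorithm adaptively chooses boundedly many $a_t\in\mathcal A$, of total cost at most $W$, and observes $\langle a_t,g\rangle+\eta_t$ with independent $\eta_t\sim N(0,1)$. Then its transcripts under $g\sim N(0,\Gamma_0)$ and $g\sim N(0,\Gamma_1)$ have total variation distance at most $3W\sqrt{\log(2|\mathcal A|)}$.*

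*Proof.* Fix the internal randomness, and pad the run to a fixed length with zero vectors. For an event $\mathcal E$ of the transcript, let $F(g)=\mathbb P(\mathcal E\mid g)$.

The observations $y_t$ have density proportional to $\exp(-\frac12\sum_t(y_t-\langle a_t,g\rangle)^2)$, where $a_t$ depends only on earlier observations. So $F$ is smooth with bounded derivatives. Writing $U_t=\sum_{t'\le t}\eta_{t'}a_{t'}$ and $U$ for its final value, we have
$$\nabla^2F(g)=\mathbb E\Big[1_{\mathcal E}\Big(UU^\top-\sum_ta_ta_t^\top\Big)\,\Big|\,g\Big].$$
Therefore $\operatorname{tr}(\Lambda\nabla^2F(g))=\mathbb E[1_{\mathcal E}Y\mid g]$, where
$$Y=\sum_t\Big(2\eta_t\,a_t^\top\Lambda U_{t-1}+(\eta_t^2-1)\,a_t^\top\Lambda a_t\Big).$$

Condition on $g$. For each fixed $a$, the process $a^\top\Lambda U_t/\sqrt{w(a)}$ is a martingale. Its increments are conditionally Gaussian, with total variance at most $W$. Let $\Xi$ be the largest absolute value of these processes over all $a$ and $t$. The maximal inequality gives $\mathbb P(\Xi>u)\le2|\mathcal A|e^{-u^2/(2W)}$, and hence
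$$\mathbb E\,\Xi^2\le2W\big(1+\log(2|\mathcal A|)\big).$$
The summands of $Y$ are martingale differences, so
$$\mathbb EY^2=\mathbb E\sum_t\Big(4(a_t^\top\Lambda U_{t-1})^2+2(a_t^\top\Lambda a_t)^2\Big)\le4W\,\mathbb E\,\Xi^2+2W^2\le36W^2\log(2|\mathcal A|).$$
Thus $|\operatorname{tr}(\Lambda\nabla^2F)|\le6W\sqrt{\log(2|\mathcal A|)}$ everywhere. Gaussian interpolation (Appendix B) finishes the proof. ∎

**The hard distributions.** Let $k=\lfloor(d-1)/3\rfloor$. There are at most $n+1$ items. Item $l$ carries a unit vector $u_l\in\mathbb R^k\times\mathbb R^k\times\mathbb R$.

A call on two distinct items returns $\psi(\langle u_l,u_{l'}\rangle)$ plus standard Gaussian noise. The function $\psi$ is known and may depend on the pair. It satisfies $|\psi'|,|\psi''|\le b$ on $[-1/2,1/2]$, for a number $b$ that may also depend on the pair. We call $b^2$ the *weight* of the call. A call of an item with itself carries no information.

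Put
$$\Sigma=\frac1k\begin{pmatrix}\frac13I&0\\0&\frac23I\end{pmatrix},\qquad J=\begin{pmatrix}2I&0\\0&-I\end{pmatrix}.$$
An *ordinary* vector is obtained from $g\sim N(0,\Sigma)$ by rescaling its two blocks to squared lengths $1/3$ and $2/3$ and appending a zero. We omit this zero in products with vectors and matrices on $\mathbb R^{2k}$. The construction rests on the fact that
$$u^\top Ju=0\ \text{ for every ordinary }u,\qquad\text{although }\operatorname{tr}J=k. \tag{3}$$

Distinguish two items $i,j$. All other items form the *background* and carry independent ordinary vectors. We use two experiments, each with a null and a planted version.

- **Outlier.** The vector $u_j$ is the last basis vector. Under the null, $u_i$ is ordinary. Under planting, draw $g_i\sim N(0,\Sigma-J/(6k))$. Its first block is zero. Rescale its second block to squared length $5/6$, and append $1/\sqrt6$.
- **Partner.** Both $u_i$ and $u_j$ are ordinary, obtained from jointly Gaussian $g_i,g_j$. Under the null, these are independent. Under planting, their cross-covariance is $J/(6k)$. This corresponds to correlations $1$ and $-1/4$ in the two blocks, and $\mathbb E\langle g_i,g_j\rangle=1/6$.

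**Lemma 13.** *Let $n\ge C$ and $d\ge C\log^2n$. In either planted experiment, with probability at least $0.98$,*
$$\langle u_j,u_i\rangle\ge\langle u_j,u_z\rangle+1/12\quad\text{for every background item }z. \tag{4}$$
*Suppose an algorithm making boundedly many calls spends weight at most $W_i$ between $i$ and the background, at most $W_j$ between $j$ and the background, and at most $W_*$ on the pair $(i,j)$. Then its null and planted transcripts have total variation distance at most*
$$0.03+C\Big(\sqrt{W_*}+\frac{\log n}{k}\sqrt{W^+}+\frac{\log n}{k^{3/2}}\,W^\times\Big). \tag{5}$$
*Here $W^+=W^\times=W_i$ for Outlier, while $W^+=W_i+W_j$ and $W^\times=\sqrt{W_iW_j}$ for Partner.*

*Proof.* Let $\lambda=C_0\sqrt{\log n/k}$ with $C_0$ a large constant. The assumption on $d$ makes $\lambda$ as small as we need. Let $g=g_i$ for Outlier and $g=(g_i,g_j)$ for Partner. Below, $l$ ranges over the items that appear in $g$.

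*Good events.* With probability at least $0.99$, corresponding blocks of any two distinct background vectors have inner product at most $\lambda$ in absolute value. Fix such a background. Together with (3), this gives
$$|u_z^\top Ju_{z'}|\le3\lambda\quad\text{for all background }z,z',\text{ equal or not.} \tag{6}$$

Under either law of $g$, Gaussian concentration gives all of the following with probability at least $0.99$.

- Each nonzero block of $g_l$ has length within a factor $1\pm\lambda$ of its rescaled length.
- Each block of $g_l$ has inner product at most $\lambda$ in absolute value with the corresponding block of every background vector.
- For Partner, the blockwise inner products of $g_i$ and $g_j$ are within $\lambda$ of their means.

On this event,
$$\langle u_l,u_z\rangle=\langle g_l,u_z\rangle+O(\lambda^2)=O(\lambda).$$
Also $\langle u_i,u_j\rangle$ is within $O(\lambda)$ of $0$ under the null, and of $1/\sqrt6$ or $1/6$ under planting. For Outlier, $\langle u_j,u_z\rangle=0$. This proves (4).

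*Linearization.* Define an ideal oracle as follows. A call $(l,z)$ has mean $\psi(0)+\psi'(0)\langle g_l,u_z\rangle$. A call $(i,j)$ has mean $\psi(0)$. All other calls are unchanged, and they do not depend on $g$.

On the good event, the real and ideal means differ by $O(b\lambda^2)$ for calls $(l,z)$, and by at most $b$ for calls $(i,j)$. Given the vectors, the chain rule bounds the KL divergence between the real and ideal transcripts by $O(\lambda^4W^++W_*)$. Pinsker's inequality, applied under both laws, accounts for all of (5) except its last term.

*The ideal oracle.* Apply Lemma 12. For Outlier, the measurement vectors are $\psi'(0)u_z$, and $\Lambda=-J/(6k)$. By (6), the costs $w=b^2\lambda/k$ are valid. Their total is at most $\lambda W_i/k$.

For Partner, the vectors are $(\psi'(0)u_z,0)$ and $(0,\psi'(0)u_z)$, and
$$\Lambda=\frac1{6k}\begin{pmatrix}0&J\\J&0\end{pmatrix}.$$
Give calls at $i$ the cost $(b^2\lambda/k)\sqrt{W_j/W_i}$, and calls at $j$ the cost $(b^2\lambda/k)\sqrt{W_i/W_j}$. These are valid by (6). Their total is at most $2\lambda\sqrt{W_iW_j}/k$.

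In both cases $|\mathcal A|\le2n$, and Lemma 12 gives the last term of (5). ∎

**Proof of Theorem 8.** Assume $Q<cn$ for a sufficiently small $c$.

*Step 1: $Q\ge cd$.* Put $m=\min\{n,d-1\}$ and $x_i=2\epsilon e_i$ for $i\le m$. Place any remaining points on the last axis, between $2\epsilon e_d$ and $3\epsilon e_d$. For a query located at $x_i$, $i\le m$, the only valid answer is $x_i$.

Compare with a reference oracle that reports mean $2\sqrt2\epsilon$ between $q$ and each of $x_1,\dots,x_m$, and is otherwise unchanged. It does not depend on $i$. It differs from the true oracle only on $(q,x_i)$, by KL divergence $4\epsilon^2$ per call. By Pinsker's inequality, the success probability averaged over $i$ is at most $1/m+\sqrt{2Q/m}$. Hence $Q=\Omega(m)$. Since $Q<cn$, it follows that $Q=\Omega(d)$.

*Step 2: realizing the experiments.* Let $\rho=\epsilon/\gamma$ and $h=100\epsilon\le\rho$. Fix unit vectors $y_1,\dots,y_n\in\mathbb R^k$ at pairwise distances at least $1$. Random vectors have this property with positive probability. Item $j$ is the query, and we set
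$$x_l=(\rho y_l,\ hu_l),\qquad q=(0,\ \rho u_j).$$
Then
$$\|x_l-x_{l'}\|^2=\rho^2\|y_l-y_{l'}\|^2+2h^2\big(1-\langle u_l,u_{l'}\rangle\big),$$
$$\|q-x_l\|^2=2\rho^2+h^2-2\rho h\langle u_j,u_l\rangle.$$
All these distances are at least $\rho$. Differentiating the square roots shows that we may take $b=h^2/\rho=10^4\gamma\epsilon$ for data pairs and $b=h$ for query pairs. Building thus spends total weight $O(nB)$. The query phase spends $O(Q)$, including any calls it makes on data pairs.

Query distances are at most $\sqrt5\rho$. Under (4), every other point is farther from $q$ than $x_i$ is, by at least
$$\frac{h}{12\sqrt5}>(1+\sqrt5)\epsilon\ge\epsilon+\gamma r.$$
So $x_i$ is the only valid answer.

*Step 3: choosing $i$.* In each experiment, the null law does not depend on $i$. Choose $i$ uniformly and apply Markov's inequality. There are thresholds
$$W_i=O(B+Q/n),\qquad W_j=O(Q),\qquad W_*=O(Q/n)$$
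and a fixed $i$ for which the following event has null probability at most $0.04$: the algorithm attempts to exceed a threshold, or it answers $x_i$.

Stop the algorithm just before it exceeds a threshold. The event is determined by the stopped run. Its planted probability is at least $0.98\cdot2/3>0.65$. So (5) is at least $0.6$. Since $W_*$ is small, we obtain
$$W^+=\Omega(k^2/\log^2n)\qquad\text{or}\qquad W^\times=\Omega(k^{3/2}/\log n). \tag{7}$$

*Step 4: conclusion.* For Outlier, (7) and $k\ge\log^2n$ give $W_i=\Omega(d^{3/2}/\log n)$. Since $Q/n\le1$, this gives $B=\Omega(d^{3/2}/\log n)$. In particular $B=\Omega(d)$ and $W_i=O(B)$.

For Partner, (7) gives either $BQ=\Omega(d^3/\log^2n)$ or $\max\{B,Q\}=\Omega(d^2/\log^2n)$. Both $B$ and $Q$ are $\Omega(d)$, so the second alternative implies the first. ∎

**Proof of the lower bounds in Theorem 9 and Corollary 10.** Use Partner on the $n$ data points, with $x_l=hu_l$ and $h=100\epsilon$. Then $\psi(t)=h\sqrt{2-2t}$, and we may take $b=h$. Under (4), all other points are farther from $x_j$ than $x_i$ is, by at least $h/24>\epsilon$.

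Suppose the algorithm makes $nB/\epsilon^2$ calls. Repeat Step 3 with a uniformly random ordered pair $(i,j)$. The thresholds are $W_i=W_j=O(B)$ and $W_*=O(B/n)$, and the answer in question is the neighbor assigned to $x_j$. Either $B=\Omega(n)$, or (7) holds and gives $B=\Omega(d^{3/2}/\log n)$.

For Corollary 10, use the matrix with entries $h\langle u_l,u_{l'}\rangle$, so that $\psi(t)=ht$. Under (4), an $\epsilon$-accurate estimate identifies $i$ as the position of the largest off-diagonal entry in row $j$. The same argument applies. ∎

### A.5 The $\ell_1$ distance

**Proof of Theorem 11.** *Embedding and width.* Let $\phi(x)\in L_2(\mathbb R)^d$ have as its $a$-th component the indicator of the interval between $0$ and $(x_a-o_a)/R$. Then
$$\|\phi(x)-\phi(y)\|^2=\|x-y\|_1/R.$$
Averaging and polarization give $\tau$-probes at the cost stated in Lemma 3. The proofs of Lemmas 1, 3 and 4 and of Proposition 5 are otherwise unchanged in a Hilbert space.

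Put $\nu=\mu/64$. Round each normalized coordinate toward zero, onto the grid consisting of $0$ and the numbers $\pm(1-\nu)^t$, $t=0,1,\dots$, of absolute value at least $\nu/(2d)$. A coordinate $w$ moves by at most $\nu|w|+\nu/d$. So $\phi(x)$ moves by squared distance at most $2\nu=\mu/32$. The rounded vectors span a space of dimension
$$k=O\big(d\mu^{-1}\log(2d/\mu)\big).$$
Every cluster therefore has width $k$.

*Parts 1 and 2.* The routines now estimate distances in place of squared distances. In `Build`, use accuracy $(\epsilon+\gamma s)/16\le s/8$, and join pairs whose estimate is at most $3s/4$. Lemma 2 applies as before. Here $\mu=\tilde\Omega(\gamma)$ and $R\mu=\tilde\Omega(\epsilon)$, so this costs $\tilde O(n(d/\gamma)^{3/2}/\epsilon^2)$.

The candidate considered in the proof of Theorem 9 now has excess distance at most $(\epsilon+\gamma s)/8\le(\epsilon+\gamma r)/4$. The final direct comparison adds at most $\epsilon/2$. This proves part 2.

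In `Search`, replace $\beta_s$ by $\beta_s'=(\epsilon+\gamma s)/256$. Then $\mu=\tilde\Omega(\gamma^2)$, so $k=\tilde O(d/\gamma^2)$. Enlarging $B,Q$ by logarithmic factors makes them admissible for $k$. The bounds on $R^2\mu$ and $R\mu$ are unchanged.

After scale $s$, the set $\mathcal C$ contains every nearest neighbor, and its members have distance at most $r+4\beta_s'$. If the next test fails, then $r\ge s/5-2\beta_s'\ge s/7$. In that case, and also when $s=\epsilon$, we have $4\beta_s'\le\epsilon+\gamma r$. Failure of the first test is handled as before. This proves part 1.

*Part 3.* Modify Partner so that the coordinates in the two blocks of each $u_l$ are random signs times $\sqrt{1/(3k)}$ and $\sqrt{2/(3k)}$. Under planting, the pairs of corresponding signs of $u_i,u_j$ are independent across coordinates, with correlations $1$ and $-1/4$ in the two blocks.

Give $x_l$ the same signs, with magnitudes $h/(3k)$ and $2h/(3k)$, where $h=100\epsilon$. Then
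$$\|x_l-x_{l'}\|_1=h\big(1-\langle u_l,u_{l'}\rangle\big).$$
Hoeffding's inequality gives (4) and (6). Since $h/12>\epsilon+\gamma h$, the only valid neighbor of $x_j$ under planting is $x_i$, with probability at least $0.98$. Calls to the background are exactly linear, and calls $(i,j)$ are handled as in Lemma 13.

It remains to replace $(u_i,u_j)$ by the Gaussian vector with the same covariance, in the function $F$ of Lemma 12. Replace one pair of corresponding coordinates $\xi\in\mathbb R^2$ at a time. A shift by $\theta\xi$ has likelihood ratio $\exp(\theta N-\theta^2V/2)$, where
$$N=\sum_t\eta_t\langle a_t,\xi\rangle,\qquad V=\sum_t\langle a_t,\xi\rangle^2\le\|\xi\|^2W^+/k.$$
By the maximal inequality, the fourth derivative of $F$ in direction $\xi$ is everywhere at most
$$\mathbb E|N^4-6N^2V+3V^2|=O\big(\|\xi\|^4(W^+/k)^2\big)$$
in absolute value. Both laws of $\xi$ are symmetric, they have the same covariance, and $\mathbb E\|\xi\|^4=O(k^{-2})$. By Taylor's theorem, the $2k$ replacements change $\mathbb EF$ by $O((W^+)^2/k^3)$ in total.

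This additional term in (5) is small when $B\le cd^{3/2}/\log n$. The lower bound now follows as in Theorem 9. ∎

## B External Results Used in Proofs

**Norms of random matrices** (Latała, 2005). If $A$ has independent centered entries, then
$$\mathbb E\|A\|_{\rm op}\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EA_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EA_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EA_{ij}^4\big)^{1/4}\Big).$$

**Successive elimination** (Even-Dar et al., 2006, in its standard subGaussian form). Among at most $n$ arms with $1$-subGaussian noise and gaps $\Delta_x$, a unique best arm is found with probability at least $1-\delta$ using
$$O\Big(\sum_{x:\,\Delta_x>0}(1+\Delta_x^{-2})\log\frac{n(2+\Delta_x^{-1})}{\delta}\Big)$$
samples.

**Gaussian interpolation.** Let $F$ have bounded, continuous derivatives up to order two. Let $g_\theta\sim N(0,(1-\theta)\Gamma_0+\theta\Gamma_1)$. Then
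$$\mathbb EF(g_1)-\mathbb EF(g_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big((\Gamma_1-\Gamma_0)\nabla^2F(g_\theta)\big)\,d\theta.$$

**Maximal inequality.** Let $N_t$ be a martingale starting at zero, with conditionally Gaussian increments whose conditional variances sum to at most $W$. Then $\mathbb P(\max_t|N_t|>u)\le2e^{-u^2/(2W)}$ for all $u>0$.
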